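# The Memory Needed for Active Classification of Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that actively classifies an object among $M$ Markov decision processes (MDPs) normally carries an exact belief from step to step. We determine how many memory states $K$ it needs over a horizon $H$, when the clock and the current MDP state are available for free.

First, we take the classes to be perturbations of order $H^{-1/2}$ of a fixed communicating MDP, with no cost budget. The best limiting accuracy is then a staircase in the memory. Throughout the range $H^{r/2}\ll K\ll H^{(r+1)/2}$, it equals the value of a Gaussian decision problem in which only $r$ directions can be observed at a time. In one such family, an accuracy that costs a passive observer $\Theta(H^{(M-1)/2})$ states costs an active agent $\Theta(\sqrt H)$.

Second, for fixed $M$, large $H$ and small $\epsilon$, we prove that $\epsilon$-optimal classification needs $\Theta((H/\epsilon)^{(M-1)/2})$ states in the worst case over all finite families of MDPs.

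## 1. Introduction

Picture an implanted monitor that must decide which of several disorders its wearer has. It can apply different stimuli and record the responses. One response says very little, so the decision rests on a long sequence of them. The monitor cannot store that sequence, and whatever it leaves out of its memory is lost. Its accuracy depends both on the stimuli it chooses and on what it remembers.

Wu et al. (2019) model such problems by assigning an MDP to each class. Ghosh & Topcu (working paper) study how to learn these MDPs from labelled episodes, and they modify the belief so that errors in the learned models are not amplified. In both works the classifier has access to a belief computed from the whole path. This leaves a second source of error to be understood, one that remains after the models are learned perfectly. A finite memory must approximate the belief afresh at every step.

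We count the memory states that the agent carries between steps. The models, the clock and the current MDP state cost nothing, and the agent's rules may be randomized and arbitrarily hard to compute. Our lower bounds therefore apply to the output of any learning algorithm. We ask two questions. What accuracy can a given amount of memory achieve? How much memory is enough for every classification problem?

We answer the first question for classes that differ by order $H^{-1/2}$ from a fixed communicating MDP, with no cost budget and $H\to\infty$. At this scale the whole episode carries a bounded amount of evidence. We show that memory is useful only in units of $\frac12\log_2H$ bits, the size of one counter for a random walk. With $r$ units, the agent can follow $r$ linear statistics of the transitions, and it can change them as it goes. No encoding does better until there is room, up to a constant factor in the number of states, for one more counter. Theorem 5 gives the exact accuracy on each step of this staircase. It does not identify the limit in the transition windows $K\asymp H^{r/2}$.

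For the second question, Theorem 9 shows that $(9MH/\epsilon)^{(M-1)/2}$ states always suffice to come within $\epsilon$ of the optimal accuracy. This includes problems with a budget, provided the cost spent so far is observable. For large $H$ and small $\epsilon$, the bound is tight up to a factor depending only on $M$. The hard instances have state spaces that depend on $H$ and $\epsilon$.

Testing with finite memory goes back to Cover (1969) and Hellman & Cover (1970); see the survey of Berg et al. (2023). The closest earlier results concern the coin problem. Braverman et al. (2020; 2021) show that detecting a bias $n^{-1/2}$ from $n$ tosses takes $\Theta(\log n)$ bits, and Braverman et al. (2024) treat several passes and several coins. Wu et al. (2026) show that streaming estimation of a Gaussian mean can require more memory than the answer occupies. These results concern independent samples. The bounds just quoted fix the number of bits up to a constant factor, which is too coarse to separate the steps of our staircase. For controlled systems, van der Vegt et al. (2023) show that almost-sure reachability can require memory exponential in the number of models, and Kutay et al. (2026) study finite-memory limits in general partially observable MDPs.

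Our main tool, Lemma 2, says that a martingale with few values cannot move in many directions at once. It is a discrete counterpart of an estimate of Krylov (1980). We credit the other borrowed techniques where they are used.

## 2. Notation and Problem Definition

We write $[n]=\{1,\dots,n\}$, $e_i$ for the coordinate vectors and $\mathbf 1$ for the all-ones vector. Products and exponentials of vectors are coordinatewise. The norm $\|\cdot\|$ is the Euclidean or operator norm, $\preceq$ is the positive semidefinite order, and $\sigma_q$ is the $q$th largest singular value.

There are $M\ge2$ classes. They share a finite state set $S$, an initial state $\hat s$ and a finite action set $A$, and class $i$ has transition function $T_i$. A class is drawn from a prior $p$ with positive entries. The agent interacts with it for $H$ steps and then guesses it.

### Classification

A *$K$-state controller* has a memory $m_t\in[K]$, with $m_0=1$, and three possibly randomized rules:

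- The action $a_t$ is chosen from $(t,m_t,s_t)$.
- The next memory $m_{t+1}$ is chosen from $(t,m_t,s_t,a_t,s_{t+1})$.
- The guess is chosen from $(m_H,s_H)$.

Under each class, $Z_t=(m_t,s_t)$ is a time-inhomogeneous Markov chain. Let $acc_H(K)$ be the largest probability of a correct guess among $K$-state controllers. Let $acc_H(\infty)$ be the same quantity without a memory limit. It is attained by a controller that stores the path and guesses a class of largest belief.

A cost budget is modelled by including the cost spent in the state and allowing only affordable actions. Theorem 9(a) covers budgets in this form. Elsewhere there are no costs.

### Close classes

Fix a *communicating* transition function $T$, meaning that every state can be reached from every other under some policy. Fix $\theta:S\times A\times S\to\mathbb R^M$ with $\sum_{s'}T(s,a,s')\theta(s,a,s')=0$ for all $s,a$. For large $H$, define
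$$T_i(s,a,s')=T(s,a,s')\left(1+\frac{\theta_i(s,a,s')}{\sqrt H}\right).\tag{1}$$
Let $Q$ be the law of an episode under $T$, and let $\xi_t=\theta(s_t,a_t,s_{t+1})$. Under $Q$, the $\xi_t$ are bounded martingale differences. Class $i$ has likelihood ratio $\prod_t(1+\xi_{t,i}/\sqrt H)$ with respect to $Q$.

Let $\mathcal P$ be the polytope of distributions $\mu$ on $S\times A$ that are stationary:
$$\sum_a\mu(s',a)=\sum_{s,a}\mu(s,a)T(s,a,s')\quad\text{for all }s'.\tag{2}$$
Define the information matrices
$$J_{s,a}=\sum_{s'}T(s,a,s')\,\theta(s,a,s')\theta(s,a,s')^\top,\qquad J(\mu)=\sum_{s,a}\mu(s,a)J_{s,a}.$$
For $0\le r\le M$ and $B\succeq0$, put
$$\mathcal J_r=\{J:\ \operatorname{rank}J\le r,\ \ 0\preceq J\preceq J(\mu)\text{ for some }\mu\in\mathcal P\},\qquad G_r(B)=\max_{J\in\mathcal J_r}\operatorname{tr}(BJ).$$
The set $\mathcal J_r$ is compact.

### The rank-$r$ Gaussian problem

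As in the theory of limit experiments (Le Cam, 1986), we compare (1) with a Gaussian problem. It has $N$ rounds and no memory limit. In each round the agent picks $J\in\mathcal J_r$ and, under class $i$, observes $X\sim\mathcal N(Je_i/N,\,J/N)$. The density of this law with respect to $\mathcal N(0,J/N)$ is
$$\Lambda^J_i=\exp\big(X_i-J_{ii}/(2N)\big).$$
Taking expectations under the centred law, define for $w\in\mathbb R_+^M$
$$u_N(w)=\max_iw_i,\qquad u_k(w)=\max_{J\in\mathcal J_r}\mathbb E\,u_{k+1}(w\Lambda^J).\tag{3}$$
The optimal accuracy is $v_{r,N}=u_0(p)$. By induction, each $u_k$ is nonnegative, convex, positively homogeneous and $1$-Lipschitz in $\ell_1$. The expectation in (3) is continuous in $J$.

## 3. Active Classification and Memory Complexity

This section treats the family (1). We first describe a controller that imitates the Gaussian problem with $r$ counters, and then show that no controller of comparable size does better. The letter $c$ denotes constants that may change from line to line and depend only on $M$, $T$ and $\theta$.

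### ACTCOUNT

Divide the episode into $N$ phases at the times $t_k=\lfloor kH/N\rfloor$. Using the records of earlier phases, the controller chooses a distribution $\mu\in\mathcal P$ of full support, a matrix $0\preceq J\preceq J(\mu)$ of rank at most $r$, and a finite partition of $\operatorname{range}J$ into cells.

Let $F=JJ(\mu)^+$, where $+$ denotes the pseudoinverse. Since $0\preceq J\preceq J(\mu)$, we have $FJ(\mu)=J$ and $FJ(\mu)F^\top\preceq J$. Given a precision $\ell$, the phase runs as follows.

1. In state $s$, take action $a$ with probability proportional to $\mu(s,a)$.
2. Express $F\xi_t$ in an orthonormal basis of $\operatorname{range}J$. Round each coordinate, randomly and without bias, to an adjacent multiple of $1/\ell$. Add it to a counter confined to $[-\ell\sqrt H,\ell\sqrt H]$.
3. At the end of the phase, divide the vector of counters by $\sqrt H$ and add independent centred Gaussian noise of covariance $(J-FJ(\mu)F^\top)/N$. Call the result $\hat X$.
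4. Record the cell containing $\hat X$, and clear the counters.

The counters have at most $(2\ell^2\sqrt H+1)^r$ joint values.

**Lemma 1.** *If $K_H/H^{r/2}\to\infty$, then $\liminf_H acc_H(K_H)\ge v_{r,N}$ for every $N$.*

*Proof.* Let $\ell\to\infty$ slowly enough that the counters fit into $K_H$ states. Consider one phase, from any starting state.

Under $Q$, Step 1 gives an irreducible chain, so the state-action frequencies converge to $\mu$ in probability. The same holds under class $i$, because its likelihood ratio has second moment at most $(1+c/H)^H$. Under class $i$, given the past and $(s_t,a_t)$, the vector $\xi_t$ has mean $J_{s_t,a_t}e_i/\sqrt H$ and covariance $J_{s_t,a_t}+O(H^{-1/2})$. The martingale central limit theorem gives
$$H^{-1/2}\sum_{t_k\le t<t_{k+1}}\xi_t\ \Rightarrow\ \mathcal N\big(J(\mu)e_i/N,\ J(\mu)/N\big).$$
The rounding errors form a martingale of variance at most $rH/\ell^2=o(H)$. By Doob's inequality, the probability that a counter reaches its limit tends to zero. Hence
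$$\hat X\Rightarrow\mathcal N(Je_i/N,\ J/N).\tag{4}$$

We now prove a claim by backward induction on $k$. Given $w\in\mathbb R^M_+$, $\eta>0$ and any sequence with $K_H/H^{r/2}\to\infty$, there are a vector $\alpha$ and $K_H$-state controllers for the times $t_k,\dots,H$ such that:

- $\langle w,\alpha\rangle\ge u_k(w)-\eta$;
- from every starting state, the probability of guessing $i$ under class $i$ tends to $\alpha_i$.

For $k=N$, guess a largest coordinate of $w$.

For $k<N$, choose $J$ within $\eta/3$ of the maximum in (3) and dominated by $J(\mu)$ for a $\mu$ of full support. To obtain it, shrink a maximizer slightly and mix its $\mu$ with the stationary distribution of the uniformly random policy.

For a cell $\omega$, let $\pi_i(\omega)$ be its probability under the limit in (4), and put $w^\omega_i=w_i\pi_i(\omega)$. By homogeneity,
$$\sum_\omega u_{k+1}(w^\omega)=\mathbb E\,u_{k+1}\big(w\,\mathbb E[\Lambda^J\mid\text{cell}]\big).$$
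Use small dyadic cubes that fill a large cube, together with the complement of that cube. As this partition is refined, the conditional expectation tends to $\Lambda^J$ in $L^1$. So some partition, with $n_0$ cells, brings the sum within $\eta/3$ of $\mathbb E\,u_{k+1}(w\Lambda^J)$.

After recording $\omega$, run the controller given by the induction hypothesis for $w^\omega$, with tolerance $\eta/(3n_0)$ and $\lfloor K_H/n_0\rfloor$ states. Let $\alpha^\omega$ be its limit vector. The cell boundaries are null for the limit in (4), and $\alpha^\omega$ does not depend on the starting state. Thus $\alpha_i=\sum_\omega\pi_i(\omega)\alpha^\omega_i$ satisfies the claim. Taking $k=0$ and $w=p$ proves the lemma. □

We turn to the converse. In the next lemma, $\sigma_q(\Gamma_j)$ measures how strongly a martingale responds to $q$ independent directions of its input at time $j$. The proof couples the memory to a uniform point in a cube. Transport arguments for related analytic inequalities appear in Serre (2018).

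**Lemma 2.** *Let $Z_0,\dots,Z_n$ be adapted to a filtration $(\mathcal F_j)$, each taking at most $K$ values. Let $\zeta_j\in\mathbb R^M$ be $\mathcal F_{j+1}$-measurable, with $\|\zeta_j\|\le\beta$ and $\mathbb E[\zeta_j\mid\mathcal F_j]=0$. Suppose the law of $(Z_{j+1},\zeta_j)$ given $\mathcal F_j$ depends only on $j$ and $Z_j$. Let $V_j=V_j(Z_j)\in\mathbb R^M$ be a martingale with $\mathbb E\|V_n\|^2\le1$, and set*
$$\Gamma_j=\mathbb E\big[(V_{j+1}-V_j)\zeta_j^\top\mid Z_j\big].$$
*Then for $1\le q\le M$, with $c_M$ depending only on $M$,*
$$\sum_{j<n}\mathbb E\,\sigma_q(\Gamma_j)\le c_M\,\beta\,(nK)^{1/(q+2)}.$$

*Proof.* Scale so that $\beta=1$. For each pair $(j,z)$ of positive probability with $j<n$, abbreviate $\rho=\Pr(Z_j=z)$, $\Gamma=\Gamma_j(z)$ and $\sigma=\sigma_q(\Gamma)$. We have $\sigma\le\mathbb E[\|V_{j+1}-V_j\|\mid Z_j=z]$, so orthogonality of the increments gives
$$\sum_{j,z}\rho\,\sigma^2\le1.\tag{5}$$
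We will also prove that
$$\sum_{j,z}\rho^{1+1/q}\,\sigma\le c_M.\tag{6}$$
The lemma then follows from Hölder's inequality, since there are at most $nK$ pairs and
$$\rho\sigma=(\rho^{1+1/q}\sigma)^{\frac q{q+2}}\,(\rho\sigma^2)^{\frac1{q+2}}\cdot1^{\frac1{q+2}}.$$

To prove (6), fix a set $I\subseteq[M]$ of size $q$. A superscript $I$ selects the rows in $I$. Let $U$ be uniform on $[-\frac12,\frac12]^q$. We construct, for each $j$, a coupling of $Z_j$ with $U$, and we track
$$\Phi_j=\mathbb E\langle V_j^I(Z_j),U\rangle.$$
Start with the independent coupling, so that $\Phi_0=0$. Any coupling has $\Phi_n\le\sqrt q/2$.

Suppose the coupling at time $j$ is given. The law $\nu_z$ of $U$ given $Z_j=z$ has density at most $1/\rho$. Let $y$ be its vector of coordinate medians. The cube with centre $y$ and side $(\rho/2)^{1/q}$ has $\nu_z$-mass at most $1/2$. Therefore $\mathbb E_{\nu_z}\|U-y\|_\infty\ge\rho^{1/q}/8$, and some coordinate $k$ satisfies
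$$\mathbb E_{\nu_z}|U_k-y_k|\ge\rho^{1/q}/(8q).$$
Put $\chi(U)=\operatorname{sign}(U_k-y_k)$, which has mean zero under $\nu_z$. The image of the unit ball under $\Gamma^I$ contains the ball of radius $\sigma_q(\Gamma^I)$ in $\mathbb R^q$. So there is $x$ with $\|x\|\le1$ and $\Gamma^Ix=\sigma_q(\Gamma^I)e_k$.

Given $Z_j=z$, take the product of $\nu_z$ and the true conditional law of $(Z_{j+1},\zeta_j)$, and multiply it by
$$1+\chi(U)\langle x,\zeta_j\rangle\ \ge0.$$
Both $\chi(U)$ and $\zeta_j$ have mean zero, so both marginals are preserved. Averaging over $z$ gives a coupling of $Z_{j+1}$ with $U$, and the joint law of $(Z_j,U)$ is unchanged.

Under the product law, $\langle V^I_{j+1}-V^I_j,U\rangle$ has mean zero. Only the added term contributes, and
$$\Phi_{j+1}-\Phi_j=\sum_z\rho\,\mathbb E_{\nu_z}\big[\chi(U)\langle\Gamma^Ix,U\rangle\big]=\sum_z\rho\,\sigma_q(\Gamma^I)\,\mathbb E_{\nu_z}|U_k-y_k|.$$
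Summing over $j$ gives $\sum_{j,z}\rho^{1+1/q}\sigma_q(\Gamma^I)\le4q^{3/2}$.

It remains to compare $\Gamma$ with its submatrices. Let the columns of $O$ be the top $q$ left singular vectors of $\Gamma$, so that $\Gamma\Gamma^\top\succeq\sigma^2OO^\top$. The Cauchy–Binet formula gives $\sum_I\det(O^I)^2=1$. The singular values of $O^I$ are at most $1$, so $\sigma_q(O^I)\ge|\det O^I|$. Hence $\sigma\le\binom Mq^{1/2}\max_I\sigma_q(\Gamma^I)$, and summing over $I$ proves (6). □

We use this to bound the information that survives a phase. A controller can switch actions and directions at every step, so we apply Lemma 2 to blocks that are long enough for (2) to hold approximately.

**Lemma 3.** *Suppose that $K_H=o(H^{(r+1)/2})$, or that $r=M$ and $K_H$ is arbitrary. For each $N$ there is a sequence $\eta_H\to0$ with the following property. Take any $K_H$-state controller and any phase $k$, and work under $Q$ conditioned on any value of $Z_{t_k}$. Then*
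$$Y=\mathbb E\Big[H^{-1/2}\sum_{t_k\le t<t_{k+1}}\xi_t\ \Big|\ Z_{t_{k+1}}\Big]$$
*satisfies, for all $B\succeq0$,*
$$\mathbb E\,Y^\top BY\le G_r(B)/N+\eta_H\|B\|.\tag{7}$$

*Proof.* Assume $\|B\|=1$. We first note that for $\mu\in\mathcal P$ and any orthogonal projection $\Pi$ of rank at most $r$,
$$\operatorname{tr}\big(\Pi B^{1/2}J(\mu)B^{1/2}\big)\le G_r(B).\tag{8}$$
Indeed, let $E=J(\mu)^{1/2}B^{1/2}$, and let $\Pi'$ project onto the range of $E\Pi$. In the Frobenius norm, the left side is $\|\Pi'E\Pi\|_{\rm F}^2\le\|\Pi'E\|_{\rm F}^2=\operatorname{tr}(BJ)$, where $J=J(\mu)^{1/2}\Pi'J(\mu)^{1/2}\in\mathcal J_r$.

Fix $h$, and cut the phase into $n\le H$ blocks with lengths $h_j\in[h,2h]$. Let $\zeta_j$ be the sum of $B^{1/2}\xi_t$ over block $j$, so that $\|\zeta_j\|\le ch$. Given the start of the block, $\zeta_j$ has covariance $h_jB^{1/2}J(\mu_j)B^{1/2}$, where $\mu_j$ is the conditional expectation of the state-action frequencies in the block.

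Within a block, the numbers of arrivals at and departures from any state differ by at most one. So $\mu_j$ satisfies (2) up to $1/h$. By compactness, the distance from $\mu_j$ to $\mathcal P$ tends to zero uniformly as $h\to\infty$. By (8), there are numbers $\delta_h\to0$ such that
$$\mathbb E\big[\|\Pi\zeta_j\|^2\mid\text{start of block }j\big]\le h_j\,(G_r(B)+\delta_h)\tag{9}$$
for every projection $\Pi$ of rank at most $r$ determined at the start of the block.

Let $V_j$ be the conditional expectation of $B^{1/2}Y$ at the start of block $j$, with $V_n=B^{1/2}Y$. By the Markov property it is a function of the current $Z$, which has at most $K_H|S|$ values. Put $y^2=\mathbb E\,Y^\top BY$, and assume $y>0$. With $\Gamma_j$ as in Lemma 2,
$$y^2=H^{-1/2}\,\mathbb E\Big\langle V_n,\sum_j\zeta_j\Big\rangle=H^{-1/2}\sum_j\mathbb E\operatorname{tr}\Gamma_j.$$
Let $\Pi_j$ project onto the top $r$ left singular vectors of $\Gamma_j$. With the convention $\sigma_{M+1}=0$,
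$$\mathbb E\operatorname{tr}\Gamma_j\le\mathbb E\langle V_{j+1}-V_j,\Pi_j\zeta_j\rangle+M\,\mathbb E\,\sigma_{r+1}(\Gamma_j).$$
Bound the sum of the first terms by Cauchy–Schwarz, using (9) and $\sum_j\mathbb E\|V_{j+1}-V_j\|^2\le y^2$. Bound the sum of the second terms by Lemma 2, applied to $V/y$. After division by $y$,
$$y\le\sqrt{\Big(\frac1N+\frac1H\Big)\big(G_r(B)+\delta_h\big)}+ch\left(\frac{K_H}{H^{(r+1)/2}}\right)^{1/(r+3)}.$$
The last term is absent when $r=M$. The bound is uniform in the controller, the phase, the starting value and $B$, and $G_r(B)\le c$. Let $H\to\infty$ and then $h\to\infty$. □

To combine the phases we smooth the value functions, following the method used by Krylov (2020) for central limit theorems with a controlled variance. For $\delta\in(0,1]$ and $w$ with positive entries, let $\bar u_k(w)=\mathbb E\,u_k(we^{\delta g})$, where $g$ is standard normal in $\mathbb R^M$.

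**Lemma 4.** *The smoothed functions have these properties.*

*(a) $|\bar u_k(w)-u_k(w)|\le c\delta\|w\|_1$.*

*(b) $\mathbb E\,\bar u_{k+1}(w\Lambda^J)\le\bar u_k(w)$ for every $J\in\mathcal J_r$.*

*(c) There is $B_k(w)\succeq0$ with $\|B_k(w)\|\le c\delta^{-2}\|w\|_1$ such that, for every random vector $\Lambda$ with positive entries and mean $\mathbf 1$,*
$$\Big|\mathbb E\,\bar u_k(w\Lambda)-\bar u_k(w)-\tfrac12\operatorname{tr}\big(B_k(w)\operatorname{Cov}\Lambda\big)\Big|\le c\delta^{-3}\|w\|_1\,\mathbb E\|\Lambda-\mathbf 1\|^3.$$

The proof is in the appendix (Section 5). We can now state the main result.

**Theorem 5.** *For the family (1), with $T$ communicating and no cost budget, the limit $v_r=\lim_Nv_{r,N}$ exists for each $0\le r\le M$. As $H\to\infty$:*

*(a) If $K_H/H^{r/2}\to\infty$, then $\liminf acc_H(K_H)\ge v_r$.*

*(b) If $K_H/H^{(r+1)/2}\to0$, then $\limsup acc_H(K_H)\le v_r$.*

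*(c) $acc_H(\infty)\to v_M$.*

For example, $H^{0.51}$ states and $H^{0.99}$ states give the same limiting accuracy $v_1$. The levels satisfy $\max_ip_i=v_0\le v_1\le\dots\le v_M$, and each is approached by ACTCOUNT. The proof needs one more lemma.

**Lemma 6.** *Fix $r$ and $N$. If the conclusion (7) of Lemma 3 holds for a sequence $K_H$, then*
$$\limsup_H acc_H(K_H)\le v_{r,N}+cN^{-1/8}.$$

*Proof.* Take $H\ge N$, fix a controller, and work under $Q$. For phase $k$, define
$$L=\prod_{t_k\le t<t_{k+1}}\big(\mathbf 1+\xi_t/\sqrt H\big),\qquad\Lambda_k=\mathbb E[L\mid Z_{t_k},Z_{t_{k+1}}].$$
Put $w_k=p\Lambda_0\cdots\Lambda_{k-1}$. By the Markov property, $w_{k,i}/p_i$ is the likelihood ratio of $(Z_{t_0},\dots,Z_{t_k})$ under class $i$. Thus $\mathbb E\|w_k\|_1=1$, and the accuracy of the controller is at most $\mathbb E\,u_N(w_N)$.

Condition on $Z_{t_0},\dots,Z_{t_k}$. Let $L_t$ be the partial product of $L$ before time $t$. Its fourth moment is bounded by a constant. We have
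$$L-\mathbf 1=H^{-1/2}\sum_tL_t\xi_t,\qquad L-\mathbf 1-H^{-1/2}\sum_t\xi_t=H^{-1/2}\sum_t(L_t-\mathbf 1)\xi_t.$$
Each sum has at most $2H/N$ terms. Burkholder's inequality gives $\mathbb E\|L-\mathbf 1\|^4\le cN^{-2}$, and the same bound for each $L_t$. The second expression therefore has mean square at most $cN^{-2}$. By Jensen's inequality, with $Y$ as in Lemma 3,
$$\mathbb E\|\Lambda_k-\mathbf 1\|^3\le cN^{-3/2},\qquad\mathbb E\|\Lambda_k-\mathbf 1-Y\|^2\le cN^{-2}.$$
Since $\mathbb E\|Y\|^2\le c/N$, it follows that $\|\operatorname{Cov}\Lambda_k-\mathbb E\,YY^\top\|\le cN^{-3/2}$.

The Gaussian ratios also satisfy $\mathbb E\|\Lambda^J-\mathbf 1\|^3\le cN^{-3/2}$. Their covariances have entries $e^{J_{ij}/N}-1=J_{ij}/N+O(N^{-2})$.

Let $B=B_{k+1}(w_k)$, and let $J\in\mathcal J_r$ attain $G_r(B)$. Write $\tau=c(\delta^{-3}N^{-3/2}+\delta^{-2}\eta_H)$. Using Lemma 4(c) with (7), then Lemma 4(c) for $\Lambda^J$, and then Lemma 4(b), we obtain conditionally
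$$\begin{aligned}\mathbb E\,\bar u_{k+1}(w_k\Lambda_k)&\le\bar u_{k+1}(w_k)+\frac{G_r(B)}{2N}+\tau\|w_k\|_1\\&\le\mathbb E\,\bar u_{k+1}(w_k\Lambda^J)+2\tau\|w_k\|_1\\&\le\bar u_k(w_k)+2\tau\|w_k\|_1.\end{aligned}$$
Take expectations, sum over $k$, and apply Lemma 4(a) at both ends. The accuracy is at most
$$v_{r,N}+c\big(\delta+\delta^{-3}N^{-1/2}+N\delta^{-2}\eta_H\big).$$
Set $\delta=N^{-1/8}$ and let $H\to\infty$. □

*Proof of Theorem 5.* Apply Lemmas 1, 3 and 6 to $K_H=\lceil H^{r/2+1/4}\rceil$. They give $v_{r,N'}\le v_{r,N}+cN^{-1/8}$ for all $N$ and $N'$, so the limit $v_r$ exists. Letting $N\to\infty$, Lemma 1 gives (a), and Lemmas 3 and 6 give (b). For (c), use the same lemmas with $r=M$ and with $K_H\ge H^M$ large enough to store the path. □

The theorem determines the memory needed for a target accuracy up to a constant factor. It also lets us decide, in two broad cases, which steps have positive height.

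**Corollary 7.** *In the setting of Theorem 5:*

*(a) If $v_{r-1}<v<v_r$, then the least $K$ with $acc_H(K)\ge v$ is $\Theta(H^{r/2})$.*

*(b) If $\operatorname{rank}J(\mu)\le r$ at every vertex of $\mathcal P$, then $v_r=v_M$.*

*(c) If $\sum_i\theta_i=0$ and $\operatorname{rank}J(\mu)>r$ for every $\mu\in\mathcal P$, then $v_r<v_{r+1}$.*

*Proof.* (a) Let $K_H^*$ be the least such $K$. If $K_H^*/H^{r/2}\to0$ along a subsequence, Theorem 5(b) gives $v\le v_{r-1}$. If $K_H^*/H^{r/2}\to\infty$ along a subsequence, Theorem 5(a) shows that $K_H^*-1$ states eventually suffice. Both are contradictions.

(b) The maximum $G_M(B)=\max_\mu\operatorname{tr}(BJ(\mu))$ is attained at a vertex, so $G_M=G_r$. By the case $r=M$ of Lemma 3, inequality (7) then holds with $G_r$ for controllers of every size. Lemma 6 gives $v_M\le v_r$.

Part (c) is proved in the appendix. □

### Active and passive classification

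Put $f_a=e_a-\mathbf 1/M$. Suppose there are $M$ binary tests, and under class $i$ test $a$ gives the outcome $\pm$ with probability $\frac12(1\pm f_{a,i}/\sqrt H)$. The MDP moves from $\hat s$ to a state that shows the test and its outcome, and then returns to $\hat s$.

If the tests are drawn uniformly by nature, then $J(\mu)=\frac1{2M}\sum_af_af_a^\top$ has rank $M-1$. Corollary 7 gives $v_0<v_1<\dots<v_{M-1}=v_M$. Any accuracy strictly between $v_{M-2}$ and $v_{M-1}$ needs $\Theta(H^{(M-1)/2})$ states.

If the agent chooses the tests, each vertex of $\mathcal P$ uses a single test and has an information matrix of rank one. So one counter attains the unrestricted active optimum, which is at least the passive optimum. The same accuracies now need only $\Theta(\sqrt H)$ states.

## 4. Worst-Case Memory

We now allow arbitrary transition functions $T_i$. Put $d=M-1$ and $\mathcal H=\mathbf 1^\perp\subset\mathbb R^M$. In this section all constants are positive and depend only on $M$.

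For the upper bound, we represent plans by their vectors of success probabilities (Smallwood & Sondik, 1973). We prune these vectors by the convex approximation argument of Dudley (1974) and Bronshtein & Ivanov (1975).

**Lemma 8.** *Let $\mathcal A\subset[0,1]^M$ be finite and let $0<\eta\le1$. Some subset $\mathcal A'$ of size at most $(9M/\eta)^{d/2}$ satisfies*
$$\max_{\alpha\in\mathcal A'}\langle w,\alpha\rangle\ge\max_{\alpha\in\mathcal A}\langle w,\alpha\rangle-\eta\|w\|_1\quad\text{for all }w\in\mathbb R^M_+.$$

*Proof.* For each probability vector $b$, choose a maximizer $\alpha(b)\in\mathcal A$. Let $P$ project onto $\mathcal H$. The points $P(b+\alpha(b))$ lie in a $d$-dimensional ball of radius $2\sqrt M$. A maximal $2\sqrt\eta$-separated set of them has at most $(1+2\sqrt{M/\eta})^d\le(9M/\eta)^{d/2}$ elements. Keep the corresponding vectors $\alpha(b')$. For every $b$, some retained $b'$ satisfies
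$$4\eta\ge\big\|(b-b')+P(\alpha(b)-\alpha(b'))\big\|^2\ge4\langle b-b',\alpha(b)-\alpha(b')\rangle\ge4\langle b,\alpha(b)-\alpha(b')\rangle.$$
The last step uses the optimality of $\alpha(b')$ at $b'$. □

For the lower bound, we use the following form of Krylov's estimate (Krylov, 1980, Section 2.2). Let $W$ be a $d$-dimensional Brownian motion. Let $V_t=V_0+\int_0^t\Sigma_s\,dW_s$ stay in the unit ball of $\mathbb R^d$, with $\Sigma$ progressively measurable and square integrable. Then every Borel set $\Omega\subseteq[0,1]\times\mathbb R^d$ satisfies
$$\mathbb E\int_0^1|\det\Sigma_t|^{2/(d+1)}\,1_\Omega(t,V_t)\,dt\le c\operatorname{vol}(\Omega)^{1/(d+1)}.\tag{10}$$

**Theorem 9.** *Fix $M\ge2$.*

*(a) For every family of $M$ finite MDPs, every prior, every $H\ge1$ and every $\epsilon\in(0,1)$, some controller with at most $(9MH/\epsilon)^{(M-1)/2}$ states has accuracy at least $acc_H(\infty)-\epsilon$. This also holds under a budget when the cost spent is part of the state.*

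*(b) There are $c_0,\epsilon_0,H_0>0$, depending only on $M$, with the following property. For all $H\ge H_0$ and $0<\epsilon\le\epsilon_0$, there is a family of $M$ finite MDPs with one action, no costs and a uniform prior, for which $acc_H(K)\ge acc_H(\infty)-\epsilon$ implies*
$$K\ge c_0\,(H/\epsilon)^{(M-1)/2}.$$

*Proof of (a).* Set $\mathcal A_{H,s}=\{e_1,\dots,e_M\}$. For $t<H$, form all vectors
$$\alpha_i=\sum_{s'}T_i(s,a,s')\,\alpha^{s'}_i,$$
where $a$ is allowed at $s$ and $\alpha^{s'}\in\mathcal A_{t+1,s'}$. Prune them by Lemma 8 with $\eta=\epsilon/H$, and call the result $\mathcal A_{t,s}$.

The controller stores the index of a vector in $\mathcal A_{t,s_t}$. It takes that vector's action and, on seeing $s'$, stores the index of $\alpha^{s'}$. At time $H$ it guesses $i$ if it holds $e_i$. Started from $\alpha$, it succeeds under class $i$ with probability $\alpha_i$.

The unrestricted value satisfies $val_t(s,w)=\max_a\sum_{s'}val_{t+1}(s',w^{a,s'})$, where $w^{a,s'}_i=w_iT_i(s,a,s')$. Also $\sum_{s'}\|w^{a,s'}\|_1=\|w\|_1$. Backward induction therefore gives
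$$\max_{\alpha\in\mathcal A_{t,s}}\langle w,\alpha\rangle\ge val_t(s,w)-(H-t)\,\eta\,\|w\|_1.$$
Take $t=0$, $s=\hat s$ and $w=p$. □

*Proof of (b).* Let $n=\lfloor H/2\rfloor$. Under a reference law $Q$, let $W$ be a standard Brownian motion in $\mathcal H$ on $[0,1]$, with filtration $(\mathcal F_t)$. Under class $i$, give it drift $f_i=e_i-\mathbf 1/M$. The likelihood ratio is $L_i=\kappa\exp(W_{1,i})$, where $\kappa=e^{-(1-1/M)/2}$. All expectations below are under $Q$.

Fix a finite partition of $\mathcal H$. From a base state, the MDP moves to the cell containing the next increment $W_{(j+1)/n}-W_{j/n}$, and then returns to the base state. If $H$ is odd, it begins with one dummy step. Choose the partition fine enough that $acc_H(\infty)\ge\frac1M\mathbb E\max_iL_i-\epsilon$.

Take a $K$-state controller within $\epsilon$ of optimal. Its rules may depend on time, so we may fix its random choices in the best way and assume it is deterministic. Let $\hat\iota$ be its guess, and let $\iota^*$ index the largest coordinate of $W_1$. The loss $\Delta=L_{\iota^*}-L_{\hat\iota}\ge0$ satisfies $\mathbb E\Delta\le2M\epsilon$. Define the $\mathcal H$-valued martingales
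$$V_t=\mathbb E[f_{\hat\iota}\mid\mathcal F_t],\qquad V_t^*=\mathbb E[f_{\iota^*}\mid\mathcal F_t]=\psi(t,W_t),\qquad R_t=V_t-V^*_t.$$
The value $V_{j/n}$ is determined by the memory after the $j$th return to the base state. It therefore lies in a fixed set $\mathcal K_j$ of at most $K$ points.

The map $\psi(t,\cdot)$ is the gradient on $\mathcal H$ of the Gaussian smoothing of $x\mapsto\max_ix_i$ with variance $1-t$. This convex function is not affine on any line in $\mathcal H$, so its smoothing has a positive definite Hessian. Thus $\psi(t,\cdot)$ is injective. By compactness,
$$c_1^{-1}I\preceq\nabla\psi\preceq c_1I\quad\text{and}\quad\|\partial_t\psi\|\le c_1\qquad\text{for }t\le\tfrac12,\ \|x\|\le\sqrt{2d}+1.\tag{11}$$

*Step 1: $V$ is close to $V^*$.* Let $\gamma$ be the gap between the two largest coordinates of $W_1$. The largest coordinate is nonnegative, so $\hat\iota\ne\iota^*$ implies $\Delta\ge\kappa(1-e^{-\gamma})$. Given $\mathcal F_{1/2}$, each difference of two coordinates of $W_1$ is Gaussian with variance $1$. Hence $Q(\gamma\le x\mid\mathcal F_{1/2})\le cx$, and for every $x\in(0,1]$,
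$$Q(\hat\iota\ne\iota^*\mid\mathcal F_{1/2})\le cx+c\,\mathbb E[\Delta\mid\mathcal F_{1/2}]/x.$$
Optimizing over $x$ gives $\|R_{1/2}\|^2\le c\,\mathbb E[\Delta\mid\mathcal F_{1/2}]$. By the martingale representation theorem, write $dV_t=\Sigma_t\,dW_t$. The Itô isometry gives
$$\mathbb E\int_0^{1/2}\|\Sigma_t-\nabla\psi(t,W_t)\|^2\,dt\le\mathbb E\|R_{1/2}\|^2\le c\epsilon.\tag{12}$$

*Step 2: many intervals are good.* Call $j<\lfloor n/2\rfloor$ *good* if
$$\|W_{j/n}\|\le\sqrt{2d}\qquad\text{and}\qquad\mathbb E\big[\|R_{(j+1)/n}-R_{j/n}\|^2\mid\mathcal F_{j/n}\big]\le c_2\epsilon/n.$$
The first condition fails with probability at most $1/4$. By (12) and Markov's inequality, the expected number of failures of the second is at most $cn/c_2$. For $c_2$ large enough, the expected number of good indices is at least $n/6$.

*Step 3: $V$ spends time near the sets $\mathcal K_j$.* Condition on $\mathcal F_{j/n}$, with $j$ good. Let $I_j=[(j+\frac12)/n,\,(j+1)/n]$. For $t\in I_j$, put
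$$Y_t=V_{j/n}+V_t^*-V^*_{j/n},\qquad\text{so that}\qquad V_t-Y_t=R_t-R_{j/n}.$$
Let $\mathcal B$ be the ball of radius $n^{-1/2}$ about $V_{j/n}$.

For large $n$, every point within $n^{-1/2}$ of $V^*_{j/n}$ is within $2n^{-1/2}$ of $\psi(t,W_{j/n})$, by (11). Again by (11), it has a preimage under $\psi(t,\cdot)$ within $2c_1n^{-1/2}<1$ of $W_{j/n}$. At that preimage, the conditional density of $W_t$ is at least a constant times $n^{d/2}$, and the Jacobian is at most $c_1^d$. Consequently, for all $t\in I_j$:

- $Y_t$ has density at least $c_3/\operatorname{vol}(\mathcal B)$ on $\mathcal B$;
- $Y_t\in\mathcal B$ implies $\|W_t\|\le\sqrt{2d}+1$.

Set $\delta=\sqrt{8c_2\epsilon/(c_3n)}$. Since $j$ is good, Chebyshev's inequality gives conditional probability at most $c_3/8$ to the event $\|V_t-Y_t\|>\delta$, for each $t\in I_j$.

Let $\mathcal K_{j+1}^\delta$ denote the closed $\delta$-neighbourhood of $\mathcal K_{j+1}$. Since $V_{(j+1)/n}\in\mathcal K_{j+1}$, the point $Y_{(j+1)/n}$ misses $\mathcal K_{j+1}^\delta$ with probability at most $c_3/8$. By the density bound, $\mathcal K_{j+1}^\delta$ covers at least $7/8$ of $\mathcal B$. Now apply the density bound at an arbitrary $t\in I_j$. With conditional probability at least $7c_3/8-c_3/8$, we have both $V_t\in\mathcal K^{2\delta}_{j+1}$ and $\|W_t\|\le\sqrt{2d}+1$.

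*Step 4: counting.* Let $\Omega=\bigcup_{j<\lfloor n/2\rfloor}I_j\times\mathcal K_{j+1}^{2\delta}$, so that $\operatorname{vol}(\Omega)\le cK\delta^d$. By Steps 2 and 3, the expected time during which $(t,V_t)\in\Omega$ and $\nabla\psi(t,W_t)\succeq c_1^{-1}I$ is at least
$$\frac n6\cdot\frac1{2n}\cdot\frac{3c_3}4=\frac{c_3}{16}.$$
By (12), the expected time in $[0,\frac12]$ during which $\|\Sigma_t-\nabla\psi\|>1/(2c_1)$ is at most $c\epsilon$. This is below $c_3/32$ when $\epsilon_0$ is small. For the remaining expected time, which is at least $c_3/32$, we have $(t,V_t)\in\Omega$ and $|\det\Sigma_t|\ge(2c_1)^{-d}$.

The left side of (10) is therefore at least a positive constant, and so is $K\delta^d$. Since $\delta$ is a constant times $\sqrt{\epsilon/n}$, we conclude that $K\ge c_0(H/\epsilon)^{d/2}$. □

## References

Berg, T., Ordentlich, O., and Shayevitz, O. Statistical inference with limited memory: A survey. arXiv:2312.15225, 2023.

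Braverman, M., Garg, S., and Woodruff, D. P. The coin problem with applications to data streams. In *FOCS*, 2020.

Braverman, M., Garg, S., and Zamir, O. Tight space complexity of the coin problem. In *FOCS*, 2021.

Braverman, M., Garg, S., Li, Q., Wang, S., Woodruff, D. P., and Zhang, J. A new information complexity measure for multi-pass streaming with applications. arXiv:2403.20283, 2024.

Bronshtein, E. M. and Ivanov, L. D. The approximation of convex sets by polyhedra. *Siberian Mathematical Journal*, 16, 1975.

Cover, T. M. Hypothesis testing with finite statistics. *Annals of Mathematical Statistics*, 40, 1969.

Dudley, R. M. Metric entropy of some classes of sets with differentiable boundaries. *Journal of Approximation Theory*, 10, 1974.

Ghosh, A. and Topcu, U. Active learning and classification of Markov decision processes. Working paper.

Hellman, M. E. and Cover, T. M. Learning with finite memory. *Annals of Mathematical Statistics*, 41, 1970.

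Krylov, N. V. *Controlled Diffusion Processes*. Springer, 1980.

Krylov, N. V. On Shige Peng's central limit theorem. *Stochastic Processes and their Applications*, 130, 2020.

Kutay, E., Eryilmaz, A., and Shroff, N. Finite-memory control of POMDPs: Fundamental limits and efficient design. arXiv:2611.03414, 2026.

Le Cam, L. *Asymptotic Methods in Statistical Decision Theory*. Springer, 1986.

Serre, D. Divergence-free positive symmetric tensors and fluid dynamics. *Annales de l'Institut Henri Poincaré C*, 35, 2018.

Smallwood, R. D. and Sondik, E. J. The optimal control of partially observable Markov processes over a finite horizon. *Operations Research*, 21, 1973.

van der Vegt, M., Jansen, N., and Junges, S. Robust almost-sure reachability in multi-environment MDPs. arXiv:2301.11296, 2023.

Wu, B., Ahmadi, M., Bharadwaj, S., and Topcu, U. Cost-bounded active classification using partially observable Markov decision processes. In *American Control Conference*, 2019.

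Wu, Z., Wang, Z., and Deng, M. The cost of working memory in streaming mean estimation. arXiv:2610.39540, 2026.

## 5. Appendix

*Proof of Lemma 4.* Part (a) follows from the Lipschitz property and $\mathbb E|e^{\delta g_i}-1|\le c\delta$. For (b), apply (3) at the point $we^{\delta g}$ and average over $g$.

For (c), let $\varphi(x)=\bar u_k(wx)$. This function is convex, and $0\le\varphi(x)\le c\|w\|_1\|x\|$. In the coordinates $y=\log x$, it is the convolution of $y\mapsto u_k(we^y)$ with the Gaussian density of covariance $\delta^2I$. Differentiate the density and use $0\le u_k(we^y)\le\sum_iw_ie^{y_i}$. This shows that on $\|x-\mathbf 1\|\le1/2$, the derivatives of $\varphi$ of order $j\le3$ are at most $c\delta^{-j}\|w\|_1$.

Put $B_k(w)=\nabla^2\varphi(\mathbf 1)\succeq0$. On that ball, the remainder of the second-order Taylor expansion at $\mathbf 1$ is at most $c\delta^{-3}\|w\|_1\|x-\mathbf 1\|^3$. Outside the ball, $\varphi$ and its Taylor polynomial each satisfy this bound separately. Substitute $x=\Lambda$ and take expectations. The linear term vanishes. □

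*Proof of Corollary 7(c).* By compactness, the $(r+1)$th eigenvalue of $J(\mu)$ is at least some $\lambda>0$ on $\mathcal P$. Suppose $0\preceq J\preceq J(\mu)$ and $\operatorname{rank}J\le r$. By Weyl's inequality, $J(\mu)-J$ has a unit eigenvector $x$ with eigenvalue at least $\lambda$. Thus $J+\lambda xx^\top\in\mathcal J_{r+1}$. Moreover $x\perp\mathbf 1$, because $J(\mu)\mathbf 1=0$ and hence $J\mathbf 1=0$.

Fix $N$, and play the rank-$r$ problem optimally: $w_0=p$ and $w_{k+1}=w_k\Lambda^{J_k}$. Choose the maximizer $J_k$ and a corresponding vector $x_k$ as Borel functions of $w_k$. Using independent Gaussian noise, define $w'_0=\mathbf 1$ and $w'_{k+1}=w'_k\Lambda^{\lambda x_kx_k^\top}$.

A product of independent copies of $\Lambda^J$ and $\Lambda^{J'}$ has the law of $\Lambda^{J+J'}$. So $w_kw'_k$ evolves by moves that are allowed in the rank-$(r+1)$ problem, and (3) gives
$$v_{r+1,N}\ge\mathbb E\max_iw_{N,i}w'_{N,i}.$$

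Given the path $(w_k)$, we have $w'_{N,i}=\exp(X_i-J'_{ii}/2)$, where $X\sim\mathcal N(0,J')$ and $J'=\frac\lambda N\sum_kx_kx_k^\top$. The matrix $J'$ belongs to the compact set defined by $J'\succeq0$, $\operatorname{tr}J'=\lambda$ and $J'\mathbf 1=0$. On this set, consider the continuous function
$$gain(w,J')=\mathbb E\max_iw_ie^{X_i-J'_{ii}/2}-\max_iw_i\ \ge0.$$

We claim it is positive whenever $w$ has positive entries. Let $i$ maximize $w_i$. The coordinates of $X$ sum to zero and $J'\ne0$, so some difference $X_j-X_i$ is a nondegenerate Gaussian. The $j$th term then exceeds the $i$th with positive probability. The $i$th term has mean $w_i$, which proves the claim.

Finally, $\mathbb E\|\log w_N\|^2$ is bounded uniformly in $N$. So with probability at least $1/2$, the vector $w_N$ lies in a fixed compact subset of $(0,\infty)^M$. There the gain is at least some $\gamma_0>0$ that does not depend on $N$. Hence $v_{r+1,N}\ge v_{r,N}+\gamma_0/2$ for every $N$, and $v_{r+1}>v_r$. □
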